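# Simulating finite memory nonlinear estimators by reduced-order Kalman filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare reduced-order Kalman filters with arbitrary recursive estimators for discrete-time linear Gaussian systems with a Hilbert state space and finite dimensional noises. Given any estimator that stores $b\ge1$ bits, possibly nonlinear and randomized, we construct a time-varying linear filter with $O(b\log(2bT))$ real states that has at most twice its mean square error, in every direction and at each of $T$ time steps. The constant is absolute, and no stability is assumed. For a stationary system whose past and future outputs share $b_0<\infty$ bits, a stable time-invariant filter of order at most $2(b+b_0)$ does the same for a prescribed long-run quadratic error. The proof also gives a convex program for finite horizon filter design. It yields a filter within a factor $1+\varepsilon$ of the best linear filter of order $r$, using $r/\varepsilon$ states up to factors logarithmic in $r$, $1/\varepsilon$, $T$ and the signal-to-noise ratio.

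## 1. Introduction

The Kalman filter of an infinite dimensional system must be replaced in practice by something that fits in a finite memory. Reduced-order filtering does this by keeping a few linear functionals of the data, chosen in advance. The same memory could instead hold a mesh that adapts to the measurements, a cloud of particles, or the state of a neural network. We ask how much such alternatives can gain.

The system is
$$
x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k+w_k,\qquad x_0\sim N(0,S_0). \tag{1}
$$
The state space $\mathcal X$ is a real separable Hilbert space, the operators are bounded, and $S_0$ is of trace class. The noises $u_k\in\mathbb R^q$ and $w_k\in\mathbb R^m$ are standard normal; other positive definite covariances are handled by rescaling. The noises and $x_0$ are mutually independent. Except in Theorem 4.5, the operators may depend on $k$.

Write $Y_k=(y_1,\dots,y_k)$. The full state Kalman estimate is $\hat x_k=\mathbb E(x_k|Y_k)=\Lambda_kY_k$, and $P_k^{(F)}$ denotes its error covariance. Aalto [1] studied the *one-step estimate*
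$$
\tilde x_0=0,\qquad \tilde x_k=\Pi_k\,\mathbb E(x_k|\tilde x_{k-1},y_k),\qquad Q_k\tilde x_k=\mathbb E(x_k|\tilde x_k), \tag{2}
$$
where $\Pi_k$ is the coordinate map of an orthogonal projection of finite rank. In [1] the projection is given and fixed, and the discrepancy $\hat x_k-Q_k\tilde x_k$ is bounded under stability assumptions. Here the projections are design variables. They may depend on $k$, but not on the data. Their largest rank is the *order* of the estimate.

We compare (2) with a general *recursive estimator*
$$
M_k=f_k(M_{k-1},y_k,\omega_k),\qquad \xi_k=g_k(M_k)\in\mathcal X. \tag{3}
$$
The memory $M_k$ takes values in a standard Borel space, and $f_k,g_k$ are measurable. The variables $M_0,\omega_1,\omega_2,\dots$ are independent of each other and of the system. The estimator has *capacity* $b$ if the mutual information $\mathbb I(M_k;Y_k)$ is at most $b$ bits for all $k$. This holds whenever $M_k$ takes at most $2^b$ values.

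The main result, Theorem 4.1, says that on $T$ steps and for any $\gamma>1$, some one-step estimate has at most $\gamma$ times the squared discrepancy of (3), with order at most
$$
8\beta\log(5\beta T),\qquad \beta=\max\{1,\,2b/\log\gamma\}.
$$
No property of the system enters this bound. Conversely, a linear filter can be run with logarithmically many bits per state (Proposition 4.3). Thus, allowing a small relative increase in the error, the memory needed by the best algorithm of any kind and the order needed by (2) agree up to logarithmic factors.

The difficulty is that the error covariance of (3) can lie far below what the Riccati equation predicts. A nonlinear memory can store information that is useless now and becomes readable after later measurements. We therefore follow the value of the memory at every later time, which leads to a two-parameter array of covariances.

Section 2 reduces the construction of (2) to finding a chain of subspaces. Section 3 derives convex inequalities for the covariance array. Section 4 turns the array into a chain and proves the main result, the design guarantee, and the stationary theorem. Section 5 contains two examples.

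Most earlier work on reduced-order filtering stays within linear filters. Bernstein and Hyland [3] give necessary conditions for optimality at a prescribed order. Gombani and Pavon [10] obtain a priori bounds from Hankel norm approximation, and Majda and Tong [14] analyze particular two-scale filters. Fox and Tishby [8] study memory constraints for linear Gaussian controllers. The closest work is by Wen, Precup, Van Roy and Singh [17], who use the same capacity constraint. They prove that a linear estimator with added Gaussian noise is optimal under a sufficient condition, which always holds for scalar systems. Example 5.2 shows why adding Gaussian noise cannot give our result.

Our statement is similar in spirit to the theorem of Li, Nguyen and Woodruff [13], which replaces turnstile streaming algorithms by linear sketches. That theorem requires correctness on all streams, whereas we only know a mean square error under one Gaussian law. Ideas borrowed for the proofs are credited where they are used.

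### Notation

Logarithms are to base 2. The covariance of $x-\mathbb E(x|\mathcal F)$ is denoted by $\operatorname{Err}[x|\mathcal F]$, and $y_{(t,s]}=(y_{t+1},\dots,y_s)$.

We regard $\mathcal R_t=\mathbb R^{mt}$ as a subspace of $\mathcal R_{t+1}$ by appending zeros. Symmetric matrices are identified with quadratic forms, and forms are restricted to subspaces without a change of symbol. For positive definite forms on a finite dimensional space $\mathcal V$, put
$$
\Delta_{\mathcal V}(X,X')=\log\det(X|_{\mathcal V})-\log\det(X'|_{\mathcal V}).
$$
Finally, $\Omega_s=\operatorname{Cov}[Y_s]^{-1}$.

## 2. Linear filters and the one-step estimate

A *linear filter of order $n$* is a recursion $z_k=F_kz_{k-1}+G_ky_k$ with $z_0=0$ and $\dim z_k\le n$. Its estimate is $\mathbb E(x_k|z_k)$. We first check that the special structure (2) costs nothing.

**Lemma 2.1.** *For every linear filter of order $n$ there is a one-step estimate of order at most $n$ with $\operatorname{Err}[x_k|\tilde x_k]\le\operatorname{Err}[x_k|z_k]$ for all $k$.*

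*Proof.* Denote these covariances by $P_k$ and $\Gamma_k$, and let $S_k=\operatorname{Cov}[x_k]$. If $\zeta$ is a linear function of $Y_{k-1}$, then $\operatorname{Err}[x_k|\zeta,y_k]=\operatorname{Ric}(\operatorname{Err}[x_{k-1}|\zeta])$, where
$$
\operatorname{Ric}(P)=\min_K\big\{(I-KC)(APA^*+BB^*)(I-KC)^*+KK^*\big\}.
$$
The minimum is attained at the Kalman gain, and the formula shows that $\operatorname{Ric}$ is monotone.

Suppose $P_{k-1}\le\Gamma_{k-1}$. Then $\operatorname{Ric}(P_{k-1})\le\operatorname{Ric}(\Gamma_{k-1})\le\Gamma_k$. Write $\mathbb E(x_k|\tilde x_{k-1},y_k)=Z\nu$, with $\nu$ a finite dimensional standard normal vector and $Z$ injective. Write also $S_k-\Gamma_k=WW^*$, where $W$ has $n$ columns. Since
$$
ZZ^*=S_k-\operatorname{Ric}(P_{k-1})\ge WW^*,
$$
we have $W=ZV$ with $\|V\|\le1$.

Let $\Pi_k$ project onto the range of $(Z^+)^*V$, where $Z^+$ is the pseudoinverse. Then $\tilde x_k$ carries the same information as $V^T\nu$. If $\pi$ is the orthogonal projection onto the range of $V$, then $\pi\ge VV^T$, and so $P_k=S_k-Z\pi Z^*\le\Gamma_k$. ∎

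A linear filter is conveniently described by the output records that it maps to zero.

**Lemma 2.2.** *Let $\mathcal V_1\subset\dots\subset\mathcal V_T$, where $\mathcal V_k$ has codimension at most $n$ in $\mathcal R_k$. Suppose $D_k>0$ and $D_k^{-1}\le\gamma\Omega_k$ on $\mathcal V_k$. Then some one-step estimate of order at most $n$ satisfies*
$$
\operatorname{Cov}[\hat x_k-Q_k\tilde x_k]\le\gamma\Lambda_kD_k\Lambda_k^*,\qquad k\le T.
$$

*Proof.* Put $z_k=Z_kY_k$, where $Z_k$ is surjective with kernel $\mathcal V_k$. Since $\mathcal V_{k-1}\subset\mathcal V_k$, the restriction of $Z_k$ to $\mathcal R_{k-1}$ factors through $Z_{k-1}$. Thus $z_k$ is a linear filter of order at most $n$. If the columns of $V$ form a basis of $\mathcal V_k$, Gaussian conditioning gives
$$
\operatorname{Err}[Y_k|z_k]=V(V^T\Omega_kV)^{-1}V^T\le\gamma V(V^TD_k^{-1}V)^{-1}V^T\le\gamma D_k.
$$
Hence $\operatorname{Err}[x_k|z_k]\le P_k^{(F)}+\gamma\Lambda_kD_k\Lambda_k^*$. Apply Lemma 2.1 and subtract $P_k^{(F)}$. ∎

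## 3. The error covariance inequalities

Let $e_s$ be the normalized innovation of $y_s$. It is standard normal and independent of $Y_{s-1}$. For $t<s$, split it as
$$
e_s=H_{t,s}Y_t-o_{t,s},
$$
where $o_{t,s}$ is a linear function of $y_{(t,s]}$ in which $y_s$ has an invertible coefficient. Since $Y_s^T\Omega_sY_s=\sum_{j\le s}|e_j|^2$, we have
$$
\Omega_s=\Omega_{s-1}+H_{t,s}^TH_{t,s}\quad\text{on }\mathcal R_t. \tag{4}
$$

To the estimator (3) we attach the array
$$
D_{t,s}=\operatorname{Err}[Y_t\,|\,M_t,y_{(t,s]}],\qquad 1\le t\le s\le T. \tag{5}
$$
It is the error of an observer who receives the memory at time $t$ and forgets nothing afterwards. For an empty memory, the array is $D^0_{t,s}=(\Omega_s|_{\mathcal R_t})^{-1}$.

**Definition 3.1.** An array of positive definite matrices $D_{t,s}$ on $\mathcal R_t$ is *$b$-admissible* if $D_{t,t}\le D^0_{t,t}$ and the following conditions hold, with $H=H_{t,s}$. For $t<s$,
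$$
D_{t,s}\le D_{t,s-1}-D_{t,s-1}H^T(I+HD_{t,s-1}H^T)^{-1}HD_{t,s-1}, \tag{6}
$$
$$
D_{t,s}\oplus0\le D_{t+1,s}. \tag{7}
$$
For every $t$,
$$
\rho_t(D):=\log\frac{\det D^0_{t,T}}{\det D_{t,T}}+\sum_{s=t+1}^T\log\frac{\det(I+HD^0_{t,s-1}H^T)}{\det(I+HD_{t,s-1}H^T)}\le2b. \tag{8}
$$

These conditions are convex. Indeed, (6) is a linear matrix inequality by the Schur complement, and $-\log\det$ is convex.

**Lemma 3.2.** *The array (5) of any recursive estimator satisfies $D_{t,s}\le D^0_{t,s}$, (6) and (7). If the estimator has capacity $b$, the array is $b$-admissible.*

*Proof.* More conditioning decreases the error, which gives $D_{t,s}\le D^0_{t,s}$. It also gives (7), because $(M_{t+1},y_{(t+1,s]})$ is a function of $(M_t,y_{(t,s]})$ and the independent variable $\omega_{t+1}$.

Let $\mu=\mathbb E(Y_t|M_t,y_{(t,s-1]})$. At time $s$ the observer knows
$$
o_{t,s}-H\mu=H(Y_t-\mu)-e_s,
$$
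and $e_s$ is independent of $(Y_{s-1},M_t)$. The best linear correction of $\mu$ by this variable has the right side of (6) as its error covariance. This proves (6). We also obtain
$$
\operatorname{Err}[o_{t,s}|M_t,y_{(t,s-1]}]=I+HD_{t,s-1}H^T.
$$

Given $Y_t$, the memory $M_t$ is independent of the later outputs. By the chain rule,
$$
b\ge\mathbb I(M_t;Y_T)=\mathbb I(M_t;Y_t|y_{(t,T]})+\sum_{s>t}\mathbb I(M_t;o_{t,s}|y_{(t,s-1]}).
$$
Applying Lemma A.3 to each term proves (8). In particular $D_{t,T}>0$, and (6) then gives $D_{t,s}>0$ for all $s$. ∎

We shall use the array in information form. Define
$$
N_{t,s}=D_{t,s}^{-1}-\Omega_s|_{\mathcal R_t},\qquad N_{t,t-1}=0.
$$

**Lemma 3.3.** *For a $b$-admissible array,*
$$
0\le N_{t,s-1}\le N_{t,s}\quad(t\le s),\qquad N_{t+1,s}|_{\mathcal R_t}\le N_{t,s}\quad(t<s), \tag{9}
$$
*and*
$$
\sum_{s=t}^T\Delta_{\mathcal R_t}(\Omega_s+N_{t,s},\ \Omega_s+N_{t,s-1})=\rho_t(D)\le2b. \tag{10}
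$$

*Proof.* By (4), the inverse of the right side of (6) is $D_{t,s-1}^{-1}+H^TH=\Omega_s+N_{t,s-1}$. Together with $D_{t,t}\le D^0_{t,t}$, this gives the first part of (9). The second part follows from (7) and the identity $x^TD^{-1}x=\sup_g(2g^Tx-g^TDg)$.

Moreover,
$$
\log\det(I+HD_{t,s-1}H^T)=\Delta_{\mathcal R_t}(\Omega_s+N_{t,s-1},\ \Omega_{s-1}+N_{t,s-1}),
$$
and the same holds for $D^0$ with $N=0$. Substituting in (8) and regrouping gives (10). ∎

The increment $N_{t,s}-N_{t,s-1}$ is the part of the memory that becomes readable at time $s$. The sum (10) has the form of the Heegard–Berger rate for decoders with increasing side information [11].

## 4. Error analysis

We treat a finite horizon first and the infinite time limit afterwards.

**Theorem 4.1.** *Consider the system (1) for $k\le T$, and let (3) have capacity $b$. Let $\gamma>1$ and put*
$$
\beta=\max\{1,2b/\log\gamma\},\qquad b_0=\max_{t\le T}\mathbb I(Y_t;y_{(t,T]}).
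$$
*There is a one-step estimate of order*
$$
n\le\min\Big\{\frac{2(b+b_0)}{\log\gamma},\ \ 8\beta\log(5\beta T)\Big\} \tag{11}
$$
*such that, for all $k\le T$ and $h\in\mathcal X$,*
$$
\mathbb E\langle\hat x_k-Q_k\tilde x_k,h\rangle^2\le\gamma\,\mathbb E\langle\hat x_k-\xi_k,h\rangle^2. \tag{12}
$$
*The same inequality holds with $x_k$ in place of $\hat x_k$.*

*More generally, every $b$-admissible array yields a one-step estimate satisfying (11) and $\operatorname{Cov}[\hat x_k-Q_k\tilde x_k]\le\gamma\Lambda_kD_{k,k}\Lambda_k^*$.*

*Proof.* For the array (5), we have $\Lambda_kD_{k,k}\Lambda_k^*=\operatorname{Err}[\hat x_k|M_k]$. Thus the last assertion and Lemma 3.2 imply (12). Replacing $\hat x_k$ by $x_k$ adds $\langle P_k^{(F)}h,h\rangle$ to both expectations, which preserves the inequality.

By Lemma 2.2, it remains to find an increasing chain $\mathcal V_t\subset\mathcal R_t$ of small codimension with
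$$
N_{t,t}\le(\gamma-1)\Omega_t\quad\text{on }\mathcal V_t. \tag{13}
$$

*The first bound in (11).* On $\mathcal R_t$, let $J_t=(\gamma-1)\Omega_t-N_{t,T}$. By (4) and (9), $J_{t+1}\ge J_t$ on $\mathcal R_t$. Wherever $J_t<0$, we have $\Omega_T+N_{t,T}>\gamma\Omega_t$. Also,
$$
\Delta_{\mathcal R_t}(\Omega_T+N_{t,T},\Omega_t)=\log\frac{\det D^0_{t,T}}{\det D_{t,T}}+2\,\mathbb I(Y_t;y_{(t,T]})\le2(b+b_0),
$$
since every term in (8) is nonnegative. By Lemma A.1(i), the negative index of $J_t$ is at most $2(b+b_0)/\log\gamma$.

Starting from $\mathcal V_0=\{0\}$, use Lemma A.2(i) to extend $\mathcal V_{t-1}$ to a subspace $\mathcal V_t$ on which $J_t\ge0$ and whose codimension is this index. Since $N_{t,t}\le N_{t,T}$, condition (13) holds.

*The second bound in (11).* We build the chain in stages $s=1,\dots,T$. Stage $s$ begins by setting $\mathcal V_s=\mathcal R_s$. It then intersects the whole chain with hyperplanes until (13) holds for $t=s$. Later stages only shrink the subspaces, so they preserve (13).

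*Step 1: a budget for each time.* During stage $s$, define
$$
\varphi_t=\Delta_{\mathcal V_t}(\Omega_s+N_{t,s},\Omega_s)\ge0,\qquad t\le s.
$$
At the beginning of stage $t$, this equals the first term of (10). Consider the passage from stage $s-1$ to stage $s$. Replacing $\Omega_{s-1}$ by $\Omega_s$ does not increase $\varphi_t$, by Lemma A.1(ii). Then replacing $N_{t,s-1}$ by $N_{t,s}$ increases it by at most the term of (10) with index $s$, by Lemma A.1(i).

Let $d_t$ be the total decrease of $\varphi_t$ caused by the intersections made so far. It follows that at all times
$$
d_t\le2b\le\beta\log\gamma. \tag{14}
$$

*Step 2: one intersection.* Put
$$
\ell=1+\lceil\log_{3/2}(2\beta T)\rceil,\qquad \eta=\frac{\log\gamma}{2\ell}.
$$
In stage $s$, use $\Omega_s$ as the inner product, and suppose (13) fails for $t=s$. Rescaling a top eigenvector of $N_{s,s}|_{\mathcal V_s}$ gives $a\in\mathcal V_s$ such that
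$$
\|a\|^2>\gamma-1,\qquad N_{s,s}(x)\ge\langle a,x\rangle^2\quad(x\in\mathcal V_s).
$$
Let $a_t$ be the orthogonal projection of $a$ onto $\mathcal V_t$, with $a_0=0$. The numbers $h_t=\log(1+\|a_t\|^2)$ are nondecreasing, with $h_0=0$ and $h_s>\log\gamma$.

For a level $j\in\{0,\dots,\ell-1\}$, to be chosen below, let $p$ be the last index with $h_p\le j\eta$. Intersect every $\mathcal V_t$, $t\le s$, with the hyperplane orthogonal to $a-a_p$. The chain remains increasing, and nothing changes for $t\le p$.

For $t>p$, the codimension grows by one, and the removed direction is $v=a_t-a_p\ne0$. Let $X$ be the operator representing $\Omega_s+N_{t,s}$ on $\mathcal V_t$ before the intersection. By (9), $X\ge I+a_t\otimes a_t$. Since $\langle a_t,v\rangle=\|v\|^2$,
$$
\frac{\langle X^{-1}v,v\rangle}{\|v\|^2}\le1-\frac{\|v\|^2}{1+\|a_t\|^2}=\frac{1+\|a_p\|^2}{1+\|a_t\|^2}.
$$
By Lemma A.1(iii), $\varphi_t$ decreases by at least
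$$
h_t-h_p\ge h_t-j\eta. \tag{15}
$$
For $t=s$, this exceeds $\frac12\log\gamma$. By (14), each stage therefore ends after at most $2\beta$ intersections, whichever levels are chosen.

*Step 3: choosing the level.* At times with $h_t$ just above $j\eta$, an intersection costs a dimension but uses little of the budget. We must prevent this from happening too often at any one time.

Let $c_t$ be the current codimension of $\mathcal V_t$, with $c_t=d_t=0$ before stage $t$. Define
$$
\theta_t=2^{\,c_t-2d_t/\eta},\qquad W=\sum_{t=1}^T\theta_t,\qquad W_j=\sum_{t\le s:\ h_t>j\eta}\theta_t.
$$
By (15), an intersection at level $j$ leaves $\theta_t$ unchanged if $h_t\le j\eta$. It at most doubles $\theta_t$ if $j\eta<h_t\le(j+1)\eta$, and it at least halves $\theta_t$ if $h_t>(j+1)\eta$. Hence $W$ increases by at most $W_j-\frac32W_{j+1}$.

If this is nonpositive for some $j<\ell$, choose that level. Otherwise
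$$
W_{\ell-1}\le(2/3)^{\ell-1}W\le\frac{W}{2\beta T},
$$
and we choose $j=\ell-1$. In both cases $W$ is multiplied by at most $1+1/(2\beta T)$.

Initially $W=T$, and there are at most $2\beta T$ intersections. Thus $\theta_t\le W\le\mathrm eT$ at the end. By (14),
$$
c_t\le\log(\mathrm eT)+\frac{2d_t}{\eta}\le\log(\mathrm eT)+4\ell\beta\le8\beta\log(5\beta T).
$$
The last step uses $\beta\ge1$ and $\ell\le\log_{3/2}(4.5\beta T)\le1.71\log(5\beta T)$. ∎

**Remark 4.2.** Logarithms of determinants are used in a related way in online row sampling [4]. The choice of level combines exponential weights with the region growing idea of Leighton and Rao [12].

The next two results involve $\kappa=\|\operatorname{Cov}[Y_T]\|$, which is one plus the peak signal-to-noise ratio. We need the bounds
$$
\operatorname{Cov}[Y_t]\le\kappa\operatorname{Err}[Y_t|y_{(t,T]}],\qquad \operatorname{Cov}[\hat x_k]\le\kappa P_k^{(F)}. \tag{16}
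$$
The first holds because $\Omega_T\le I$. For the second, write $x_k=X\zeta$ and $Y_k=G\zeta+(w_1,\dots,w_k)$, where $\zeta$ is a standard normal sequence. Then $P_k^{(F)}=X(I+G^*G)^{-1}X^*\ge XX^*/\kappa$.

The converse of Theorem 4.1 is elementary.

**Proposition 4.3.** *Let $0<\varepsilon\le1$. On $T$ steps, a linear filter of order $n\ge1$ can be replaced by an estimator that stores $O(n\log(2nT\kappa/\varepsilon))$ bits, with an absolute constant. Its root mean square error in estimating any $\langle x_k,h\rangle$ is at most $1+\varepsilon$ times that of the filter.*

*Proof.* Discard redundant coordinates and normalize so that $\operatorname{Cov}[z_k]=I$. Conditioning $z_k$ on $y_{(j,k]}$ and using (16) gives $\|F_k\cdots F_{j+1}\|\le\sqrt\kappa$.

Put $\delta=\varepsilon^2/\kappa$, and round the state at each step to a grid of mesh $\sqrt\delta/(2T\sqrt{n\kappa})$. The result $M_k$ stays within $\sqrt\delta/2$ of $z_k$. Put $R=4n\sqrt{nT}/\delta$. If a coordinate exceeds $R+1$ in absolute value, send the memory to an absorbing state, read as zero. By Chebyshev's inequality this has probability at most $nT/R^2$. Since $\mathbb E|z_k|^4\le3n^2$, we get $\mathbb E|M_k-z_k|^2\le\delta$.

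Apply the output map of the filter to $M_k$. The resulting change in the estimate of $\langle x_k,h\rangle$ has mean square at most
$$
\delta\,\mathbb E\langle\hat x_k,h\rangle^2\le\varepsilon^2\langle P_k^{(F)}h,h\rangle.
$$
The triangle inequality and a count of the grid points finish the proof. ∎

The construction in Theorem 4.1 needs only an admissible array, and the best array can be found by convex optimization. Fix a bounded operator $L$ from $\mathcal X$ to a separable Hilbert space. Define the *cost* of estimates $\xi_k$ as $\sum_{k\le T}\mathbb E\|L(x_k-\xi_k)\|^2$, and let $\mathcal E^{(F)}$ be the cost of the full Kalman filter. Put
$$
v(b)=\min\Big\{\sum_{k=1}^T\operatorname{tr}(L\Lambda_kD_{k,k}\Lambda_k^*L^*):\ D\text{ is }b\text{-admissible}\Big\}. \tag{17}
$$
The minimum exists because admissible arrays satisfy $2^{-2b}D^0_{t,T}\le D_{t,s}\le D^0_{t,s}$, and so form a compact set.

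**Theorem 4.4.** *Consider the system (1) for $k\le T$.*

*(i) Every estimator of capacity $b$ has cost at least $\mathcal E^{(F)}+v(b)$. For every $\gamma>1$, a minimizer of (17) yields a one-step estimate satisfying (11) with cost at most $\mathcal E^{(F)}+\gamma v(b)$.*

*(ii) Let $r\ge1$ and $0<\varepsilon\le1$. Take $b=\frac r2\log(2\kappa^2/\varepsilon)$ and $\gamma=1+\varepsilon$. The resulting estimate costs at most $1+\varepsilon$ times as much as any linear filter of order $r$. Its order is at most*
$$
8\bar\beta\log(5\bar\beta T),\qquad \bar\beta=\frac r\varepsilon\log\frac{2\kappa^2}{\varepsilon}.
$$

*Proof.* Part (i) follows from Lemma 3.2 and Theorem 4.1.

For (ii), let $z_k$ be a linear filter of order $r$, with cost $\mathcal E_r$ and array $D$. Put
$$
\delta=\frac{\varepsilon}{2\kappa},\qquad D'=(1-\delta)D+\delta D^0.
$$
Then $D'>0$ and $D\le D'\le D^0$. By convexity, $D'$ satisfies (6) and (7).

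The matrix $D^0_{t,T}-D'_{t,T}$ has rank at most $r$, and $D'\ge\delta D^0$. Thus the first term of $\rho_t(D')$ is at most $r\log(1/\delta)$. The sum in (8) can only grow if $D'$ is replaced by $D$. By the equality case of Lemma A.3 it then equals $2\,\mathbb I(z_t;y_{(t,T]})$, which is at most $r\log\kappa$ by (16). Hence $D'$ is $b$-admissible.

Using (16) once more, $v(b)\le\mathcal E_r-\mathcal E^{(F)}+\delta\kappa\mathcal E^{(F)}$. Since $\gamma\delta\kappa\le\varepsilon$, we obtain $\mathcal E^{(F)}+\gamma v(b)\le\gamma\mathcal E_r$. The order bound follows from $\log(1+\varepsilon)\ge\varepsilon$. ∎

Finally, we pass to the infinite time limit. The gains of (2) are not guaranteed to converge, as noted in [1]. We bypass this question by constructing a time-invariant linear filter directly.

**Theorem 4.5.** *Let $A,B,C$ be constant, and make the following assumptions.*

*(i) The system is stationary, with $x_k=\sum_{j\ge0}A^jBu_{k-j}$ converging in mean square for $k\in\mathbb Z$.*

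*(ii) The information $b_0=\mathbb I\big((y_j)_{j\le0};(y_j)_{j>0}\big)$ is finite.*

*Write $\hat x_k=\mathbb E(x_k|y_j,\,j\le k)$. For every estimator (3) of capacity $b$, every $L$ as above and every $\gamma>1$, there are matrices $F,G$ and an operator $Q$ with the following properties. The matrix $F$ has size at most $2(b+b_0)/\log\gamma$ and spectral radius less than one, and the stationary solution of $z_k=Fz_{k-1}+Gy_k$ satisfies*
$$
\mathbb E\|L(\hat x_0-Qz_0)\|^2\le\gamma\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|L(\hat x_k-\xi_k)\|^2. \tag{18}
$$
*The same inequality holds with $x$ in place of $\hat x$.*

*Proof.* Let $\mathcal G$ be the closed span in $L^2$ of the components of all $y_j$, and let $U$ be its unitary shift, $Uy_j=y_{j+1}$. Let $\mathcal G_-$ be the closed span for $j\le0$, with orthogonal projection $P_-$. Let $\mathcal H$ be the orthogonal complement of the outputs with $j>0$.

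*Step 1: averaging.* Define nonnegative contractions on $\mathcal G$ by
$$
\langle D_kg,g\rangle=\operatorname{Err}[U^kg|M_k],\qquad \langle K_kg,g\rangle=\operatorname{Err}[U^kg|M_k,(y_j)_{j>k}].
$$
Then $K_k\le D_k$, $K_k=0$ on $\mathcal H^\perp$, and $D_k=I$ on $\mathcal G_-^\perp$. The argument for (7) gives $U^*K_kU\le K_{k+1}$. By Lemma A.3, every compression of $K_k$ to a finite dimensional subspace of $\mathcal H$ has determinant at least $2^{-2b}$.

Average over $k\le T$, and take weak operator limits $D$ and $K$ along a subsequence realizing the lower limit in (18). All the listed properties survive, the last by concavity of $\log\det$. In particular, $U^*KU\le K$, and $K$ is boundedly invertible on $\mathcal H$. For $f\in\mathcal H$, put
$$
N(f)=\langle K^{-1}f,f\rangle-\|f\|^2=\sup_{g\in\mathcal G}\big(2\langle f,g\rangle-\langle Kg,g\rangle\big)-\|f\|^2. \tag{19}
$$
The isometry $\tau=U^{-1}$ maps $\mathcal H$ into itself. We have $N(\tau f)\le N(f)$ by (19), and $\|P_-\tau f\|\ge\|P_-f\|$ because $U\mathcal G_-\supset\mathcal G_-$. Thus the bounded form
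$$
J(f)=(\gamma-1)\|P_-f\|^2-N(f)
$$
satisfies $J(\tau f)\ge J(f)$.

*Step 2: the negative index.* Let $\mathcal P_d$ be the orthogonal complement of the outputs with $j\le-d$ or $j>0$. The map $f\mapsto p(f)=(\mathbb E(y_{-j}f))_{0\le j<d}$ identifies $\mathcal P_d$ with $\mathbb R^{md}$. With $Y=(y_0,\dots,y_{1-d})$, we have
$$
\|f\|^2=p^T\operatorname{Err}[Y|y_j,\ j\le-d\text{ or }j>0]^{-1}p\le|p|^2,
$$
$$
\|P_-f\|^2=p^T\operatorname{Err}[Y|y_j,\ j\le-d]^{-1}p.
$$
Both error covariances are at least $I$, because of the measurement noise. The logarithm of the determinant ratio of these two forms is $2\,\mathbb I(Y;(y_j)_{j>0}|(y_j)_{j\le-d})\le2b_0$.

On $\mathcal P_d$, the form of $K^{-1}$ agrees with that of the inverse of the compression of $K$ to $\mathcal P_d+K^{-1}\mathcal P_d$. By Lemma A.1(i), its determinant relative to $\|f\|^2$ is therefore at most $2^{2b}$. Since $J(f)<0$ implies $\langle K^{-1}f,f\rangle>\gamma\|P_-f\|^2$, the same lemma bounds the negative index $n$ of $J$ on $\mathcal P=\bigcup_d\mathcal P_d$ by $2(b+b_0)/\log\gamma$.

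*Step 3: the filter.* The map $\tau$ preserves $\mathcal P$ and shifts the sequence $p(f)$ to the right. Lemma A.2(ii) gives a bounded surjection $z:\mathcal P\to\mathbb R^n$ whose kernel is $\tau$-invariant and on which $J\ge0$. Hence $z\tau=Fz$ for some matrix $F$, and
$$
z(f)=\sum_{j\ge0}F^jGp_j(f)
$$
for some $G$. Since $\|f\|\le|p(f)|$, boundedness gives $\sum_j\|F^jG\|^2<\infty$. The columns of the matrices $F^jG$ span $\mathbb R^n$, so $F^j\to0$.

Set $z_k=\sum_jF^jGy_{k-j}$. Then $z(f)=\mathbb E(z_0f)=\mathbb E(z_0P_-f)$.

*Step 4: the error.* Let $g\in\mathcal G_-$ and $f\in\ker z$. Use $g+f-P_-f$ as the test vector in (19). Since $K\le D$ and $D=I$ on $\mathcal G_-^\perp$,
$$
\langle Dg,g\rangle\ge2\langle P_-f,g\rangle-\|P_-f\|^2-N(f)\ge2\langle P_-f,g\rangle-\gamma\|P_-f\|^2.
$$
The space $P_-\mathcal P_d$ is the orthogonal complement in $\mathcal G_-$ of the outputs with $j\le-d$. By assumption (i), the output is a causal function of white noise, so its remote past is trivial. Thus $P_-\mathcal P$ is dense in $\mathcal G_-$. Consequently $P_-\ker z$ is dense in the orthogonal complement, within $\mathcal G_-$, of the finitely many components of $z_0$.

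Letting $P_-f$ tend to $(g-\mathbb E(g|z_0))/\gamma$ gives
$$
\operatorname{Err}[g|z_0]\le\gamma\langle Dg,g\rangle.
$$
Define $Qz_0=\mathbb E(x_0|z_0)$, and apply this inequality to the coordinates of $L\hat x_0$ in an orthonormal basis. Summation and Fatou's lemma give (18). Adding the Kalman filter error gives the last assertion. ∎

**Remark 4.6.** Both assumptions can be met whenever $A$ has spectral radius less than one. Indeed, let $S$ be the stationary state covariance. Then
$$
b_0\le\mathbb I\big(x_0;(y_j)_{j>0}\,\big|\,(u_j)_{j>0}\big)\le\frac1{2\ln2}\sum_{j\ge1}\operatorname{tr}\big(CA^jS(A^*)^jC^*\big)<\infty.
$$

## 5. Examples

**Example 5.1.** The coefficient $2/\log\gamma$ of $b$ in (11) cannot be reduced. Take $T=1$ and $y_1=x_1+w_1$, with $x_1$ standard normal in $\mathbb R^d$. Then $b_0=0$.

For $\gamma'>\gamma$, let $M_1$ be $y_1$ plus Gaussian noise, scaled so that $\operatorname{Err}[y_1|M_1]=\operatorname{Cov}[y_1]/\gamma'$, and let $\xi_1=\mathbb E(x_1|M_1)$. The capacity is $b=\frac d2\log\gamma'$. A filter of order less than $d$ leaves some direction of $\hat x_1=y_1/2$ entirely unestimated, and so violates (12). Thus order $2b/\log\gamma'$ is necessary, and $\gamma'$ may be arbitrarily close to $\gamma$.

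**Example 5.2.** This version of Wyner–Ziv coding [18] shows why two time parameters are needed. Let the state $(a,c)$ be constant, with independent components $a\sim N(0,\sigma^2)$ and $c\sim N(0,1)$. Observe
$$
y_1=a+w_1,\qquad y_2=a+c+w_2.
$$
Let $M_1$ be the integer nearest to $y_1$, reduced modulo 32. As $\sigma\to\infty$, we have $\operatorname{Err}[a|M_1]/\sigma^2\to1$. The Riccati equation, started from this error, gives an error variance for $c$ that tends to 1.

Now let $M_2$ be the integer nearest to $y_2$, minus $M_1$, reduced modulo 32 to $\{-16,\dots,15\}$. Unless $|c+w_2-w_1|>14$, it differs from $c+w_2-w_1$ by at most one. For large $\sigma$, the five-bit estimate $M_2/3$ therefore has mean square error below $0.8$. The Kalman filter error tends to $2/3$.

A memory consisting of $y_1$ plus Gaussian noise would need $\log\sigma-O(1)$ bits for this accuracy. Here also $b_0=\log\sigma+O(1)$, so only the second bound in (11) is uniform in $\sigma$.

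## 6. Conclusions and remarks

For linear Gaussian systems on a finite horizon, nonlinearity, randomization and data-dependent discretization save at most logarithmic factors in memory over the one-step estimate, once a fixed relative increase in error is allowed. In particular, lower bounds for linear filters become lower bounds for all algorithms. Under the assumptions of Theorem 4.5, suppose that stable time-invariant filters need order $n$ to reach squared discrepancy $2\delta$. Then every estimator needs at least $n/2-b_0$ bits to reach $\delta$.

### 6.1. On practical implementation

The design is done offline. One solves (17), constructs the chain as in Theorem 4.1, and reads off the filter from Lemma 2.2. The program has $O(m^2T^4)$ scalar variables. The state space enters only through $\operatorname{Cov}[Y_T]$ and the matrices $\Lambda_k^*L^*L\Lambda_k$, which can be computed on a fine mesh. Although its size is polynomial, the program is too large for long horizons as it stands.

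Related determinant programs occur in sequential rate-distortion theory [15]. There the transmitted information is limited, while the receiver has unlimited memory.

The resulting projections are adapted to the problem. We do not claim that a prescribed finite element space has the same property.

### 6.2. Further work

We do not know whether the factor $\log(5\beta T)$ can be removed without introducing $b_0$. A second question concerns feedback. Our proof uses the Gaussian law of the outputs, which a nonlinear controller destroys, so it does not cover the corresponding control problem.

## Appendix A. Auxiliary results

**Lemma A.1.** *Let $X,X'$ be positive definite forms on a finite dimensional space $\mathcal V$.*

*(i) If $X\ge X'$ and $\mathcal W\subset\mathcal V$, then $0\le\Delta_{\mathcal W}(X,X')\le\Delta_{\mathcal V}(X,X')$. If also $X\ge\gamma X'$ on $\mathcal W$, then $\dim\mathcal W\cdot\log\gamma\le\Delta_{\mathcal V}(X,X')$.*

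*(ii) For $N\ge0$, the quantity $\Delta_{\mathcal V}(X+N,X)$ is nonincreasing in $X$.*

*(iii) In a Euclidean space, $\det(X|_{v^\perp})=\det X\cdot\langle X^{-1}v,v\rangle/\|v\|^2$ for $v\ne0$.*

*Proof.* Part (i) follows from eigenvalue interlacing, since all eigenvalues of $X$ relative to $X'$ are at least one. For (ii), write the quantity as $\log\det(I+N^{1/2}X^{-1}N^{1/2})$. Part (iii) is the cofactor formula. ∎

The *negative index* of a form is the supremum of the dimensions of subspaces on which it is negative definite. The next lemma is classical in substance. Its fixed point argument is due to Fan [7], and Treil and Volberg [16] used it to generalize the Adamjan–Arov–Krein theorem [2]. For time-varying Hankel norm approximation, see [6].

**Lemma A.2.** *Let $J$ be a quadratic form with finite negative index $n$ on a real vector space $\mathcal P$.*

*(i) Every subspace on which $J\ge0$ lies in a subspace of codimension $n$ on which $J\ge0$.*

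*(ii) If $\tau:\mathcal P\to\mathcal P$ is linear and $J(\tau f)\ge J(f)$ for all $f$, there is a linear surjection $z:\mathcal P\to\mathbb R^n$ with $J\ge0$ on $\ker z$ and $\tau\ker z\subset\ker z$. If $J$ is bounded with respect to an inner product, so is $z$.*

*Proof.* Choose an $n$-dimensional negative definite subspace $\mathcal P^-$, and let $\mathcal P^+$ be its $J$-orthogonal complement. Then $J(f)=|f_+|^2-|f_-|^2$, with a Hilbert seminorm on $\mathcal P^+$ and a Euclidean norm on $\mathcal P^-$. Let $\mathcal C$ be the set of linear contractions $V:\mathcal P^+\to\mathcal P^-$. The graph of each $V\in\mathcal C$ is nonnegative and has codimension $n$.

On a nonnegative subspace, $f_+\mapsto f_-$ is a well-defined contraction. Extend it to $\mathcal P^+$ by orthogonal projection in the Hilbert completion. This proves (i).

The set $\mathcal C$ is convex, and it is compact for pointwise convergence. Assign to $V$ the set of $V'\in\mathcal C$ whose graph contains $\tau(\operatorname{graph}V)$. This set is convex, and it is nonempty by the preceding paragraph. Its defining equations are
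$$
\big(\tau(f+Vf)\big)_-=V'\big(\tau(f+Vf)\big)_+,\qquad f\in\mathcal P^+.
$$
They are jointly continuous in $(V,V')$, because $Vf$ lies in a fixed finite dimensional space.

By the Kakutani–Fan–Glicksberg theorem [9], a correspondence with closed graph and nonempty convex values from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point. For a fixed point $V$, put $z(f)=f_--Vf_+$. If $J$ is bounded, then $f\mapsto f_-$ is bounded and $|Vf_+|^2\le J(f_+)$. Hence $z$ is bounded. ∎

**Lemma A.3.** *Let a finite dimensional vector $X$ and a family $O$ be jointly Gaussian, with $\operatorname{Err}[X|O]>0$. For any random variable $M$,*
$$
2\,\mathbb I(X;M|O)\ge\log\det\operatorname{Err}[X|O]-\log\det\operatorname{Err}[X|M,O].
$$
*Equality holds if $X$, $O$ and $M$ are jointly Gaussian.*

*Proof.* The conditional differential entropy of $X$ given $(M,O)$ is at most the entropy of $X-\mathbb E(X|M,O)$. This is at most the entropy of a Gaussian vector with the same covariance [5, Theorem 8.6.5]. Both steps are equalities in the jointly Gaussian case. ∎
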